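\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\A}{\mathcal{A}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\COP}{\mathbb{COP}_{m,n}}
\newcommand{\CP}{\mathbb{CP}_{m,n}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vc}{\mathbf{c}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

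\begin{document}
\title{\bf\Large The Sharp Copositive Tensor Formulation of the\\ Coclique Number of a Uniform Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen, Huang and Qi bounded the coclique number of an $m$-uniform hypergraph from above by a copositive program built on the sum of the adjacency tensor and the identity tensor. In this paper, we give the adjacency tensor a weight $\tau$ and determine when the bound becomes an identity. It does so for all $m$-uniform hypergraphs if and only if $\tau\geq\tau_m=(\frac{m}{m-1})^{m-1}-1$. A theorem of Rota Bul\`o and Pelillo gives exactness for $\tau\geq m-1$, whereas $\tau_m<1.72$ for every $m$. For the proof, we first introduce a way of shifting weight inside an edge. It also handles vertex weights and yields a rounding algorithm. Then we describe all zeros of the optimal copositive tensor above, at and slightly below the threshold, and characterize the hypergraphs that need the full weight $\tau_m$. As applications, we show that the bound of Chen, Huang and Qi, taken over the reals, is within a factor $\sqrt5/2$ of the coclique number, and we improve the Caro--Tuza bound at every vertex of degree at least two.

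\medskip
\noindent{\bf Keywords:} Copositive tensor; Completely positive tensor; Uniform hypergraph; Coclique number; Motzkin--Straus theorem; Caro--Tuza bound

\noindent{\bf AMS Subject Classification (2020):} 15A69, 05C65, 05C69, 90C30.
\end{abstract}

\section{Introduction}
A symmetric tensor is copositive if its form is nonnegative on the nonnegative orthant \cite{Qi13}. Copositivity can be tested by simplicial partitions \cite{CHQ} or by semidefinite relaxations \cite{NYZ}. These tests apply to any combinatorial parameter that has a copositive formulation.

The basic example is the coclique number (independence number) of a graph. From the theorem of Motzkin and Straus \cite{MS}, it is the least $\lambda$ for which $\lambda(A+I)-J$ is copositive, where $A$ is the adjacency matrix and $J$ is the all one matrix. De Klerk and Pasechnik \cite{dKP} built a semidefinite hierarchy on this formula, and their conjecture on its exactness was recently proved by Baek and Vargas \cite{BV}. A version of the Motzkin--Straus theorem with vertex weights was given by Gibbons et al.\ \cite{GHPR}.

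In \cite{CHQ}, Chen, Huang and Qi considered an $m$-uniform hypergraph $G$ with adjacency tensor $\A$ and coclique number $\omega(G)$. They wrote $\omega(G)^{m-1}$ as a completely positive program. After relaxing its linear constraints to a single one and passing to the dual, they obtained \cite[Theorem 5.2]{CHQ}
\begin{equation}\label{e11}
\omega(G)^{m-1}\leq\min_{\lambda\in\mathbb N}\{\lambda\mid\lambda(\A+\I)-\E\in\COP\},
\end{equation}
where $\I$ is the identity tensor, $\E$ is the all one tensor and $\COP$ is the copositive cone. For $m\geq3$, the inequality is strict already for a single edge.

On the other hand, Rota Bul\`o and Pelillo \cite{RP} extended the Motzkin--Straus theorem to hypergraphs. In terms of cocliques, they proved that for $m\geq3$ and $0<\eta\leq\frac1{m(m-1)}$, the local (global) minimizers of $\sum_{e\in E}\prod_{i\in e}x_i+\eta\sum_ix_i^m$ on the standard simplex are the uniform vectors on the maximal (maximum) cocliques. It follows that (\ref{e11}) becomes an equality if $\A$ is replaced by $\tau\A$ with $\tau\geq m-1$. To our knowledge, this is the widest range of exactness known so far. Identities of Motzkin--Straus type without the diagonal term need additional hypotheses on the hypergraph; see Deng, Hao and Li \cite{DHL} and the references therein.

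This leaves the interval $1<\tau<m-1$, whose length grows with $m$. What is the least weight that makes the copositive bound exact?

In this paper, we answer this question for every $m\geq3$. We prove that
\begin{equation}\label{e12}
\omega(G)^{m-1}=\min\{\lambda\mid\lambda(\tau\A+\I)-\E\in\COP\}
\end{equation}
holds for all $m$-uniform hypergraphs if and only if
\[
\tau\geq\tau_m:=\Big(\frac m{m-1}\Big)^{m-1}-1.
\]
The values $\tau_3=\frac54$, $\tau_4=\frac{37}{27}$, $\tau_5=\frac{369}{256},\dots$ increase to $\exp(1)-1<1.72$, so one absolute constant works for all orders. For $\tau<m-1$ there can be strict local minimizers whose support contains an edge, so small perturbations do not suffice to prove (\ref{e12}). We instead empty one vertex of an edge and pour its weight onto the lightest of the other vertices of that edge.

Section 2 collects the notions that we need. In Section 3, we analyze the shift just described. In Section 4, we prove (\ref{e12}) together with its weighted and completely positive forms, estimate the error in (\ref{e11}), and give a rounding algorithm. The minimizers are determined in Section 5. In Section 6, we apply the results to improve the degree bound of Caro and Tuza \cite{CT}. Section 7 lists two remaining questions.

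We use the following notation. We write $[n]=\{1,\dots,n\}$ and $s_+=\max\{s,0\}$. Vectors are bold letters, $\one$ is the all one vector, and $\supp(\vx)=\{i\mid x_i\neq0\}$. For $U\subseteq[n]$, we put $\vx^U=\prod_{i\in U}x_i$ and denote by $\vx|_U$ the restriction of $\vx$ to $U$. The standard simplex is $S_0=\{\vx\in\R^n_+\mid\|\vx\|_1=1\}$. Throughout, $n\geq m\geq3$ and $q=\frac m{m-1}$, so that $\tau_m=q^{m-1}-1$ and $1<\tau_m<2$.

\section{Preliminaries}
For a real symmetric tensor $\mathcal B=(b_{i_1\cdots i_m})$ of order $m$ and dimension $n$, let
\[
\mathcal B\vx^m=\sum_{i_1,\dots,i_m\in[n]}b_{i_1\cdots i_m}x_{i_1}\cdots x_{i_m}=\langle\mathcal B,\vx^{\circ m}\rangle,
\]
where $\vx^{\circ m}$ is the tensor with entries $x_{i_1}\cdots x_{i_m}$. In particular, $\I\vx^m=\sum_ix_i^m$ and $\E\vx^m=(\sum_ix_i)^m$.

\begin{definition}
The tensor $\mathcal B$ is \emph{copositive} (\emph{strictly copositive}) if $\mathcal B\vx^m\geq0$ ($\mathcal B\vx^m>0$) on $S_0$. It is \emph{completely positive} if it is a finite sum of tensors $\vx^{\circ m}$ with $\vx\in\R^n_+$. The cones of copositive and of completely positive tensors are denoted by $\COP$ and $\CP$.
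\end{definition}

An $m$-uniform hypergraph $G=(V,E)$ consists of the vertex set $V=[n]$ and a family $E$ of $m$-subsets of $V$, called edges. The degree $d_i$ is the number of edges containing $i$.

\begin{definition}
A \emph{coclique} is a set of vertices containing no edge. For $\vc\in\R^n_+$, we denote by $\omega(G,\vc)$ the maximum of $\sum_{i\in C}c_i$ over all cocliques $C$. The \emph{coclique number} is $\omega(G)=\omega(G,\one)$.
\end{definition}

\begin{definition}[\cite{CD}]
The \emph{adjacency tensor} $\A$ of $G$ has the entry $\frac1{(m-1)!}$ at $(i_1,\dots,i_m)$ if $\{i_1,\dots,i_m\}\in E$, and the entry $0$ elsewhere.
\end{definition}

For $\tau\geq0$, define
\[
f_\tau(\vx)=(\tau\A+\I)\vx^m=\sum_{i=1}^nx_i^m+m\tau\sum_{e\in E}\vx^e
\]
and
\[
\lambda_\tau(G)=\min_{\lambda\in\R}\{\lambda\mid\lambda(\tau\A+\I)-\E\in\COP\}.
\]
On $S_0$ we have $f_\tau>0$ and $\E\vx^m=1$. Hence
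\begin{equation}\label{e21}
\lambda_\tau(G)=\Big(\min_{\vx\in S_0}f_\tau(\vx)\Big)^{-1},
\end{equation}
and the minimizers of $f_\tau$ on $S_0$ are the zeros of the form of $\lambda_\tau(G)(\tau\A+\I)-\E$ in $S_0$. By (\ref{e21}), $\lambda_\tau(G)$ is nonincreasing in $\tau$. The uniform vector on a maximum coclique shows that $\lambda_\tau(G)\geq\omega(G)^{m-1}$. The right-hand side of (\ref{e11}) is $\lceil\lambda_1(G)\rceil$.

\section{Shifting weight inside an edge}
In this section, we show that every point of $S_0$ is an average of points supported on cocliques, and that $f_{\tau_m}$ does not increase on average.

We begin with an inequality in $m$ variables. For $m=3$ it is Schur's inequality, and the reduction to $m-1$ equal variables is in the spirit of C\^\i rtoaje's equal variable method \cite{Cir}. We claim no novelty for it, and include a proof because the equality case is needed.

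\begin{lemma}\label{lem31}
Let $\vu\in\R^m_+$ satisfy $\sum_iu_i=m-1$. Then
\[
F(\vu):=\sum_{i=1}^mu_i^m+m\tau_m\prod_{i=1}^mu_i\geq m-1.
\]
If all $u_i$ are positive, equality holds only for $\vu=q^{-1}\one$.
\end{lemma}
\begin{proof}
If some $u_i$ vanishes, the inequality follows from the convexity of $s^m$. Also $F(q^{-1}\one)=m(1+\tau_m)q^{-m}=m-1$. So it suffices to show that a positive global minimizer $\vu$ of $F$ on the given simplex is constant. Suppose that it is not, and put $P=\prod_iu_i$.

By the Lagrange condition, there is $\mu$ such that all $u_i$ are roots of $\chi(s)=s^m-\mu s+\tau_mP$. Since $\chi$ is strictly convex on $(0,\infty)$, the $u_i$ take exactly two values $a<b$, and
\begin{equation}\label{e31}
0>a\chi'(a)=(m-1)a^m-\tau_mP.
\end{equation}
If two coordinates equal $a$, replace them by $a+s$ and $a-s$. The second derivative of $F$ at $s=0$ is then $2ma^{-2}((m-1)a^m-\tau_mP)<0$, which is impossible at a minimizer.

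Thus, up to order, $\vu=b(s,1,\dots,1)$ with $0<s<1$ and $b^{-1}=1+\frac s{m-1}$. It follows that $F(\vu)-(m-1)=b^m\varphi(s)$, where
\begin{align*}
\varphi(s)&=s^m+m-1+m\tau_ms-(m-1)\Big(1+\frac s{m-1}\Big)^m\\
&=m(\tau_m-1)s-\sum_{j=2}^{m-1}\binom mj\frac{s^j}{(m-1)^{j-1}}+\Big(1-\frac1{(m-1)^{m-1}}\Big)s^m.
\end{align*}
The coefficients change sign twice. By Descartes' rule of signs, $\varphi$ has at most two positive roots, counted with multiplicity. Since
\[
\varphi(1)=\varphi'(1)=m(1+\tau_m)-mq^{m-1}=0,
\]
there is no root in $(0,1)$. As $\varphi(0)=0$ and $\varphi'(0)>0$, we get $\varphi>0$ on $(0,1)$. Hence $F(\vu)>m-1$, a contradiction.
\end{proof}

Let $\vy\in\R^m$ be positive. The function $t\mapsto\sum_i(1-y_i/t)_+$ is continuous, vanishes for $0<t\leq\min_iy_i$, and then increases strictly with limit $m$. So there is a unique $t>0$, called the \emph{level} of $\vy$, such that the numbers
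\begin{equation}\label{e32}
p_i=(1-y_i/t)_+\quad\text{satisfy}\quad\sum_{i=1}^mp_i=1.
\end{equation}
Note that $0\leq p_i<1$. Put
\begin{equation}\label{e33}
\hat y_i=\max\{y_i,t\}=\frac{y_i}{1-p_i},\qquad
R(\vy)=\frac{\sum_iy_i(\hat y_i^{\,m-1}-y_i^{m-1})}{m\prod_iy_i}\geq0.
\end{equation}

\begin{lemma}\label{lem32}
{\rm(i)} $R(\vy)\leq\tau_m$ for all positive $\vy\in\R^m$.

{\rm(ii)} For each $r>1$ there is $\gamma\in(0,\tau_m]$ such that $R(\vy)\leq\tau_m-\gamma$ whenever $\max_iy_i\geq r\min_iy_i$.
\end{lemma}
\begin{proof}
Since $R$ is invariant under scaling, we consider only vectors of level $1$. Put $u_i=\min\{y_i,1\}=1-p_i$, so that $\sum_iu_i=m-1$. The numerator of $R(\vy)$ equals $\sum_i(u_i-u_i^m)$, and $\prod_iy_i\geq\prod_iu_i$. By Lemma \ref{lem31},
\[
R(\vy)\leq Q(\vu):=\frac{\sum_i(u_i-u_i^m)}{m\prod_iu_i}\leq\tau_m,
\]
which proves (i).

For (ii), let $\varepsilon=\min_iu_i$, say $\varepsilon=u_1$. Then $\varepsilon<1$ and $\sum_{i>1}(1-u_i)=\varepsilon$. Using $u_i-u_i^m\leq(m-1)(1-u_i)$ for $i>1$ and $\prod_{i>1}u_i\geq1-\varepsilon$, we obtain
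\begin{equation}\label{e34}
Q(\vu)\leq\frac{\varepsilon+(m-1)\varepsilon}{m\varepsilon(1-\varepsilon)}=\frac1{1-\varepsilon}.
\end{equation}
Now take any sequence of vectors $\vy$ of level $1$ along which $R(\vy)\to\tau_m$. Then $Q(\vu)\to\tau_m>1$. By (\ref{e34}), every accumulation point of the vectors $\vu$ is positive. It satisfies $Q=\tau_m$, so it equals $q^{-1}\one$ by Lemma \ref{lem31}. Hence eventually all $u_i<1$, and $\vy=\vu\to q^{-1}\one$. Thus $\max_iy_i/\min_iy_i\to1$ along every such sequence, which proves (ii).
\end{proof}

\begin{definition}\label{def31}
Let $\vx\in S_0$, and let $e\subseteq\supp(\vx)$ be an edge. Let $t$, $p_i$ and $\hat x_i$ ($i\in e$) be given by (\ref{e32}) and (\ref{e33}) for $\vy=\vx|_e$. The \emph{shifts of $\vx$ along $e$} are the vectors $\vz^{(k)}$, one for each $k\in e$ with $p_k>0$, defined by
\[
z^{(k)}_i=\begin{cases}0&i=k,\\ \hat x_i&i\in e\setminus\{k\},\\ x_i&i\notin e.\end{cases}
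\]
\end{definition}

For graphs, this is the step of Motzkin and Straus \cite{MS}, which moves the weight of one vertex onto another. We shall average over $k$ with the probabilities $p_k$. Random steps that preserve means and are negatively correlated are familiar from dependent rounding \cite{Sri}, and rescaling a surviving weight by $1/(1-p)$ is a standard device in random coloring procedures (see, e.g., \cite{Dha}). The particular choice (\ref{e32}) is what produces the sharp constant.

\begin{lemma}\label{lem33}
In the setting of Definition \ref{def31}, each $\vz^{(k)}$ lies in $S_0$ and has support $\supp(\vx)\setminus\{k\}$. Moreover, $\sum_kp_k\vz^{(k)}=\vx$, and for every $\tau\geq0$,
\begin{equation}\label{e35}
\sum_kp_kf_\tau(\vz^{(k)})\leq f_\tau(\vx)+m\big(R(\vx|_e)-\tau\big)\vx^e.
\end{equation}
\end{lemma}
\begin{proof}
If $p_k>0$, then $\hat x_k=t$. Since $\sum_{i\in e}(\hat x_i-x_i)=t\sum_{i\in e}p_i=t$, the coordinates of $\vz^{(k)}$ sum to $1$. The statement on the support is clear. For $i\in e$,
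\[
\sum_kp_kz_i^{(k)}=(1-p_i)\hat x_i=x_i,\qquad
\sum_kp_k(z_i^{(k)})^m=(1-p_i)\hat x_i^m=x_i\hat x_i^{m-1}.
\]
Hence $\sum_kp_k\vz^{(k)}=\vx$ and
\begin{equation}\label{e36}
\sum_kp_k\|\vz^{(k)}\|_m^m=\|\vx\|_m^m+mR(\vx|_e)\vx^e.
\end{equation}
Next, let $g$ be any edge and put $T=g\cap e$. The product $(\vz^{(k)})^g$ is $0$ if $k\in T$, and is $\vx^g/\prod_{i\in T}(1-p_i)$ otherwise. Therefore
\begin{equation}\label{e37}
\sum_kp_k(\vz^{(k)})^g=\frac{1-\sum_{i\in T}p_i}{\prod_{i\in T}(1-p_i)}\,\vx^g.
\end{equation}
The fraction is at most $1$ for every $g$, and is $0$ for $g=e$. Multiplying (\ref{e37}) by $m\tau$, summing over $g\in E$ and adding (\ref{e36}), we obtain (\ref{e35}).
\end{proof}

\begin{theorem}\label{thm31}
Every $\vx\in S_0$ is a convex combination $\vx=\sum_j\theta_j\vz_j$ of finitely many vectors $\vz_j\in S_0$, each supported on a coclique, such that
\[
\sum_j\theta_j\|\vz_j\|_m^m\leq f_{\tau_m}(\vx).
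\]
\end{theorem}
\begin{proof}
We use induction on $|\supp(\vx)|$. If the support is a coclique, take $\vx$ itself. Otherwise, shift along an edge in the support. By Lemmas \ref{lem32}(i) and \ref{lem33}, $\vx=\sum_kp_k\vz^{(k)}$ and $\sum_kp_kf_{\tau_m}(\vz^{(k)})\leq f_{\tau_m}(\vx)$. The shifts have smaller supports, and applying the induction hypothesis to each of them gives the result.
\end{proof}

\section{An exact formula for the coclique number of a uniform hypergraph}
We now prove the main theorem and then turn its proof into an algorithm.

\subsection{The sharp weight}
For $\vc\in\R^n_+$, let $\E_{\vc}=\va^{\circ m}$, where $a_i=c_i^{(m-1)/m}$. Thus $\E_{\one}=\E$.

\begin{theorem}\label{thm41}
{\rm(i)} Let $\tau\geq\tau_m$. For every $m$-uniform hypergraph $G$ and every nonzero $\vc\in\R^n_+$,
\begin{align*}
\omega(G,\vc)^{m-1}&=\min_{\lambda\in\R}\{\lambda\mid\lambda(\tau\A+\I)-\E_{\vc}\in\COP\}\\
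&=\max\{\langle\X,\E_{\vc}\rangle\mid\langle\X,\tau\A+\I\rangle=1,\ \X\in\CP\}.
\end{align*}
In particular, $\lambda_\tau(G)=\omega(G)^{m-1}$.

{\rm(ii)} If $0\leq\tau<\tau_m$, there are arbitrarily large $m$-uniform hypergraphs with $\lambda_\tau(G)>\omega(G)^{m-1}$.
\end{theorem}
\begin{proof}
(i) Write $\omega=\omega(G,\vc)>0$. If $\vz\in\R^n_+$ is supported on a coclique $C$, H\"older's inequality gives
\[
\langle\va,\vz\rangle^m\leq\Big(\sum_{i\in C}c_i\Big)^{m-1}\|\vz\|_m^m\leq\omega^{m-1}\|\vz\|_m^m.
\]
Let $\vx\in S_0$, and decompose it as in Theorem \ref{thm31}. By convexity,
\[
\E_{\vc}\vx^m=\langle\va,\vx\rangle^m\leq\sum_j\theta_j\langle\va,\vz_j\rangle^m\leq\omega^{m-1}f_{\tau_m}(\vx)\leq\omega^{m-1}f_\tau(\vx).
\]
So $\lambda=\omega^{m-1}$ is feasible for the copositive program.

Next, let $C$ be a coclique of weight $\omega$. Put $x_i=c_i^{1/m}$ for $i\in C$ and $x_i=0$ otherwise. Then $f_\tau(\vx)=\langle\va,\vx\rangle=\omega$. Hence $\X=\omega^{-1}\vx^{\circ m}$ is feasible for the completely positive program, with value $\omega^{m-1}$. Finally, any feasible $\lambda$ and $\X$ satisfy
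\[
\lambda-\langle\X,\E_{\vc}\rangle=\langle\X,\lambda(\tau\A+\I)-\E_{\vc}\rangle\geq0.
\]
So both solutions are optimal.

(ii) Let $G$ consist of $\ell$ disjoint edges on $n=m\ell$ vertices. Then $\omega(G)=n/q$, and $f_\tau(\one/n)=(1+\tau)n^{1-m}$. By (\ref{e21}),
\begin{equation}\label{e41}
\lambda_\tau(G)\geq\frac{n^{m-1}}{1+\tau}=\frac{1+\tau_m}{1+\tau}\,\omega(G)^{m-1}>\omega(G)^{m-1}.
\end{equation}
This proves (ii).
\end{proof}

The theorem also makes the estimate (\ref{e11}) two-sided.

\begin{corollary}\label{cor41}
Every $m$-uniform hypergraph $G$ satisfies $\omega(G)^{m-1}\leq\lambda_1(G)\leq\tau_m\,\omega(G)^{m-1}$. Consequently,
\[
\omega(G)\leq\lambda_1(G)^{1/(m-1)}\leq\frac{\sqrt5}2\,\omega(G).
\]
\end{corollary}
\begin{proof}
On $S_0$ we have $f_1\leq f_{\tau_m}\leq\tau_mf_1$, so the first claim follows from (\ref{e21}) and Theorem \ref{thm41}. For the second, we need $\tau_m\leq(5/4)^{(m-1)/2}$. This is checked directly for $\tau_3=\frac54$, $\tau_4=\frac{37}{27}$ and $\tau_5=\frac{369}{256}$. For $m\geq6$, we have $\tau_m<1.72<(5/4)^{5/2}$.
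\end{proof}

\begin{example}
Let $G$ consist of ten disjoint triples, so that $\omega(G)=20$. By (\ref{e41}), $\lambda_1(G)\geq450>21^2$. Thus (\ref{e11}) cannot exclude a coclique of size $21$, whereas $\lambda_{5/4}(G)=400$.
\end{example}

\begin{remark}
The part of the theorem of \cite{RP} that concerns local minimizers does not extend to any $\tau<m-1$. For a single edge on $m$ vertices, $\one/m$ is a stationary point of $f_\tau$ on $S_0$. The Hessian there, restricted to vectors with coordinate sum zero, is $m^{3-m}(m-1-\tau)$ times the identity. So $\one/m$ is a strict local minimizer whenever $\tau<m-1$.
\end{remark}

\subsection{A rounding algorithm}
Choosing the best shift at each step turns any point of the simplex into a coclique.

\begin{center}
\begin{tabular}{@{}l@{}}
\hline
\multicolumn{1}{c}{\bf Algorithm 1}\\
\hline
{\bf Input:} an $m$-uniform hypergraph $G$ and $\vx_0\in S_0$\\
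\qquad set $\vx:=\vx_0$\\
\qquad while some edge $e$ is contained in $\supp(\vx)$ do\\
\qquad\qquad compute the shifts of $\vx$ along $e$\\
\qquad\qquad replace $\vx$ by a shift with the least value of $f_{\tau_m}$\\
\qquad end while\\
{\bf Output:} $C=\supp(\vx)$\\
\hline
\end{tabular}
\end{center}

By (\ref{e32}), the level is $t=\sum_{i\in J}x_i/(|J|-1)$ with $J=\{i\in e\mid x_i<t\}$, so it is found by sorting $m$ numbers. An iteration then needs at most $m$ evaluations of $f_{\tau_m}$.

\begin{proposition}\label{prop41}
Algorithm 1 stops after at most $n-m+1$ iterations. Its output is a coclique with $|C|^{m-1}\geq1/f_{\tau_m}(\vx_0)$.
\end{proposition}
\begin{proof}
Each iteration removes one vertex from a support of size at least $m$. By Lemmas \ref{lem32}(i) and \ref{lem33}, it does not increase $f_{\tau_m}$. The final vector $\vx\in S_0$ is supported on the coclique $C$, so $|C|^{1-m}\leq\|\vx\|_m^m=f_{\tau_m}(\vx)\leq f_{\tau_m}(\vx_0)$.
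\end{proof}

\begin{remark}
The partition method of \cite{CHQ} may fail to stop on a tensor that is copositive but not strictly so. This case can be avoided when computing $\omega(G)$. For a positive integer $k$, let $\mathcal T_k=(k+\frac12)^{m-1}(\tau_m\A+\I)-\E$. By Theorem \ref{thm41}, $\mathcal T_k$ is strictly copositive if $\omega(G)\leq k$, and is not copositive otherwise. In the second case, Algorithm 1 converts any $\vx_0\in S_0$ with $\mathcal T_k\vx_0^m<0$ into a coclique with more than $k$ vertices.
\end{remark}

\section{The minimizers near and above the threshold}
In this section, we compute $\lambda_\tau(G)$ and all minimizers of $f_\tau$ in a range of weights that extends below $\tau_m$ and does not depend on $G$.

\begin{definition}
A nonempty set $U\subseteq V$ is a \emph{matching set} if the edges of $G$ contained in $U$ are pairwise disjoint. Their number is denoted by $\nu(U)$. With $\beta=(1+\tau)^{-1/(m-1)}$, put
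\[
w_\tau(U)=|U|-m(1-\beta)\nu(U).
\]
Let $\vx(U,\tau)\in S_0$ have the entry $\beta/w_\tau(U)$ on the vertices of these edges, the entry $1/w_\tau(U)$ on the other vertices of $U$, and $0$ outside $U$.
\end{definition}

Since $(1+\tau)\beta^m=\beta$, we have
\begin{equation}\label{e51}
f_\tau(\vx(U,\tau))=w_\tau(U)^{1-m}.
\end{equation}

\begin{theorem}\label{thm51}
There is $\sigma_m\in(0,\tau_m)$, depending only on $m$, with the following property. For every $\tau>\sigma_m$ and every $m$-uniform hypergraph $G$,
\[
\lambda_\tau(G)=\max\{w_\tau(U)^{m-1}\mid U\text{ is a matching set}\},
\]
and the global minimizers of $f_\tau$ on $S_0$ are exactly the vectors $\vx(U,\tau)$ for which $U$ attains the maximum.
\end{theorem}
\begin{proof}
Fix $r>1$ with $r^3\leq q$ and $\tau_mr^m<2$. Take $\gamma$ from Lemma \ref{lem32}(ii), and set
\[
K=\frac{r^{2m+1}}{r-1},\qquad\sigma_m=\tau_m-\frac\gamma{K+1}.
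\]
Let $\tau>\sigma_m$ and $\delta=\tau_m-\tau$, so that $(K+1)\delta<\gamma$. Let $\vx$ be a global minimizer of $f_\tau$ on $S_0$, with support $U$. By (\ref{e21}) and (\ref{e51}), it suffices to prove that $U$ is a matching set and that $\vx=\vx(U,\tau)$.

\emph{Step 1: $\vx$ is nearly constant on each edge $e\subseteq U$.} The left-hand side of (\ref{e35}) is at least $f_\tau(\vx)$, so $R(\vx|_e)\geq\tau>\tau_m-\gamma$. By Lemma \ref{lem32}, the existence of $e$ implies
\begin{equation}\label{e52}
0\leq\delta<\gamma\qquad\text{and}\qquad\max_{i\in e}x_i<r\min_{i\in e}x_i.
\end{equation}

\emph{Step 2: $U$ is a matching set.} Suppose that distinct edges $e,g\subseteq U$ share a vertex $v$, and put $s=x_v$. By (\ref{e52}), $s/r\leq x_i\leq rs$ for all $i\in e\cup g$. Consider the shifts along $e$. From $1=\sum_{i\in e}p_i\leq m(1-\min_{i\in e}x_i/t)$ we get
\[
t\geq qs/r\geq r^2s,\qquad\text{and hence}\qquad p_i\geq1-1/r\quad\text{for all }i\in e.
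\]
Choose $k\in e\setminus g$ and let $\vz=\vz^{(k)}$. Every shift has value at least $f_\tau(\vx)$, so (\ref{e35}) and Lemma \ref{lem32}(i) give
\begin{equation}\label{e53}
p_k\big(f_\tau(\vz)-f_\tau(\vx)\big)\leq m\delta\,\vx^e.
\end{equation}
The edge $g$ lies in $\supp(\vz)$. We have $z_v\geq t\geq r^2s$, while $z_j\leq rs$ for $j\in g\setminus e$. Therefore $R(\vz|_g)\leq\tau_m-\gamma$. Applying (\ref{e35}) to $\vz$ and $g$, and using the minimality of $\vx$ again, we obtain
\begin{equation}\label{e54}
f_\tau(\vx)\leq f_\tau(\vz)-m(\gamma-\delta)\vz^g.
\end{equation}
Since $\vz^g\geq(s/r)^m$ and $\vx^e\leq(rs)^m$, inequalities (\ref{e53}) and (\ref{e54}) yield
\[
\gamma-\delta\leq\frac{\delta\,\vx^e}{p_k\,\vz^g}\leq K\delta,
\]
which contradicts $(K+1)\delta<\gamma$.

\emph{Step 3: $\vx=\vx(U,\tau)$.} By Step 2 and the Lagrange condition on the face of $S_0$ given by $U$, there is $\mu$ such that
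\[
x_i^m-\mu x_i+\tau\vx^e=0\qquad\text{for every edge }e\subseteq U\text{ and every }i\in e,
\]
and $x_i^{m-1}=\mu$ for all other $i\in U$. Suppose that $\vx$ is not constant on an edge $e\subseteq U$, and let $a=\min_{i\in e}x_i$. Then $a$ is the smaller of two positive roots of a strictly convex function, and as in (\ref{e31}) we get $(m-1)a^m<\tau\vx^e$. But (\ref{e52}) gives $\tau\vx^e\leq\tau_mr^ma^m<2a^m$, contrary to $m\geq3$. So $\vx$ is constant on $e$, and $(1+\tau)x_i^{m-1}=\mu$ for $i\in e$. Together with $\vx\in S_0$, this gives $\vx=\vx(U,\tau)$.
\end{proof}

An edge is called \emph{critical} if its removal increases the coclique number. Equivalently, it is the only edge contained in some set of $\omega(G)+1$ vertices.

\begin{corollary}\label{cor51}
Let $G$ be an $m$-uniform hypergraph.

{\rm(i)} For $\tau>\tau_m$, the global minimizers of $f_\tau$ on $S_0$ are the uniform vectors on the maximum cocliques.

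{\rm(ii)} For $\tau=\tau_m$, they are the vectors $\vx(U,\tau_m)$, where $U$ is a matching set with $|U|-\nu(U)=\omega(G)$.

{\rm(iii)} For $\sigma_m<\tau\leq\tau_m$, we have $\lambda_\tau(G)\leq\frac{1+\tau_m}{1+\tau}\,\omega(G)^{m-1}$, and the factor is best possible.

{\rm(iv)} The equality $\lambda_\tau(G)=\omega(G)^{m-1}$ holds for some $\tau\in[0,\tau_m)$ if and only if $G$ has no critical edge.
\end{corollary}
\begin{proof}
Let $U$ be a matching set. Removing one vertex from each of its edges leaves a coclique, so $|U|-\nu(U)\leq\omega(G)$. Moreover,
\[
w_\tau(U)=|U|-\nu(U)+\kappa\,\nu(U),\qquad\text{where }\kappa=(m-1)(q\beta-1).
\]
Since $(q\beta)^{m-1}=\frac{1+\tau_m}{1+\tau}$, the number $\kappa$ has the sign of $\tau_m-\tau$. Now (i) and (ii) follow from Theorem \ref{thm51}.

In (iii) we have $q\beta\geq1$. Since $(m-1)\nu(U)\leq|U|-\nu(U)$, it follows that $w_\tau(U)\leq q\beta\,\omega(G)$. This gives the inequality, and (\ref{e41}) shows that it is sharp.

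For (iv), by monotonicity in $\tau$ it is enough to consider $\tau\in(\sigma_m,\tau_m)$ so close to $\tau_m$ that $n\kappa<1$. Then $w_\tau(U)>\omega(G)$ holds exactly when $|U|-\nu(U)=\omega(G)$ and $\nu(U)\geq1$. A critical edge provides such a set with $\nu(U)=1$. Conversely, given such a set, remove one vertex from each of its edges except one. What remains has $\omega(G)+1$ vertices and contains exactly one edge, which is therefore critical.
\end{proof}

In particular, (\ref{e11}) is strict for every hypergraph with a critical edge.

\section{A lower bound for the coclique number in terms of degrees}
Caro and Tuza \cite{CT} proved that every $m$-uniform hypergraph satisfies
\begin{equation}\label{e61}
\omega(G)\geq\sum_{i=1}^n\psi(d_i),\qquad\psi(d)=\prod_{j=1}^d\Big(1+\frac1{(m-1)j}\Big)^{-1}.
\end{equation}
Recently, Dhawan \cite[Theorem 1.11]{Dha} gave a local version with a weaker constant: if there are no isolated vertices, some random coclique contains each vertex $i$ with probability at least $(1-\frac1m)(md_i)^{-1/(m-1)}$. Theorem \ref{thm41} improves both statements. Put
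\[
\phi(d)=(1+\tau_md)^{-1/(m-1)}.
\]

\begin{theorem}\label{thm61}
For every $m$-uniform hypergraph $G$, there is a probability distribution on its cocliques under which each vertex $i$ is chosen with probability at least $\phi(d_i)$. In particular,
\begin{equation}\label{e62}
\omega(G)\geq\sum_{i=1}^n(1+\tau_md_i)^{-1/(m-1)}.
\end{equation}
In (\ref{e62}), $\tau_m$ cannot be replaced by a smaller constant.
\end{theorem}
\begin{proof}
Let $\vc\in\R^n_+$ be nonzero. Put $x_i=c_i^{1/m}\phi(d_i)$ and $W=\sum_ic_i\phi(d_i)$. By the arithmetic-geometric mean inequality, $m\vx^e\leq\sum_{i\in e}x_i^m$ for every edge $e$. Hence
\[
f_{\tau_m}(\vx)\leq\sum_i(1+\tau_md_i)x_i^m=W,\qquad\E_{\vc}\vx^m=W^m.
\]
Theorem \ref{thm41} gives $W^m\leq\omega(G,\vc)^{m-1}W$, that is,
\begin{equation}\label{e63}
\sum_ic_i\phi(d_i)\leq\omega(G,\vc).
\end{equation}
Let $\Pi$ be the convex hull of the indicator vectors of the cocliques. Suppose that the vector $(\phi(d_i))_{i\in[n]}$ lies outside the closed convex set $\Pi-\R^n_+$. Then a linear functional separates it strictly from this set. Its coefficient vector is nonzero and nonnegative, which contradicts (\ref{e63}). So $(\phi(d_i))_{i\in[n]}$ is dominated by a point of $\Pi$, which is the first claim. Taking the expected size gives (\ref{e62}). For disjoint edges, (\ref{e62}) is an equality, because $\phi(1)=\frac{m-1}m$.
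\end{proof}

By the first estimate in the proof and Proposition \ref{prop41}, Algorithm 1 finds a coclique of at least the size in (\ref{e62}) when it starts from the vector proportional to $(\phi(d_i))_{i\in[n]}$. The probability in \cite{Dha} equals $(m(1+\tau_m)d_i)^{-1/(m-1)}$, which is less than $\phi(d_i)$. It remains to compare (\ref{e62}) with (\ref{e61}).

\begin{proposition}
We have $\phi(d)=\psi(d)$ for $d=0,1$, and $\phi(d)>\psi(d)$ for every integer $d\geq2$.
\end{proposition}
\begin{proof}
Put $k=m-1\geq2$, and for $s>0$ let
\[
h(s)=\frac1{(1+s)^k-1}-\frac1{ks}.
\]
The inequality $h'(s)>0$ is equivalent to
\[
\frac{(1+s)^k-1}{ks}=\frac1k\sum_{i=0}^{k-1}(1+s)^i>(1+s)^{(k-1)/2},
\]
which holds by the arithmetic-geometric mean inequality. Hence $h(\frac1{kj})\leq h(\frac1k)=\frac1{\tau_m}-1$ for $j\geq1$, with equality only for $j=1$. This can be rewritten as
\[
\Big(1+\frac1{kj}\Big)^k\geq\frac{1+\tau_mj}{1+\tau_m(j-1)}.
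\]
Multiplying over $j=1,\dots,d$ gives $\psi(d)^{-k}\geq1+\tau_md$, with equality exactly for $d\leq1$.
\end{proof}

\begin{remark}
The sharp weight is essential here, since with any $\tau>\tau_m$ the same argument falls below (\ref{e61}) at degree one. We do not claim that (\ref{e62}) dominates all bounds that use only $n$ and $|E|$. For regular hypergraphs of large degree, de Caen's estimate for Tur\'an numbers \cite{dC} gives more. See \cite{AGGHK} for comparisons of such bounds with (\ref{e61}).
\end{remark}

\section{Conclusions}
We have shown that the copositive bound of \cite{CHQ} for the coclique number becomes exact once the adjacency tensor has weight $\tau_m=(\frac m{m-1})^{m-1}-1$, and that no smaller weight works for all $m$-uniform hypergraphs. The same shifting argument gives the weighted formula, a rounding algorithm, all global minimizers for $\tau>\sigma_m$, and an improvement of the Caro--Tuza bound.

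Two questions remain open.

{\bf 1.} By (\ref{e41}) and Corollary \ref{cor41}, the supremum of $\lambda_1(G)/\omega(G)^{m-1}$ lies between $\frac{1+\tau_m}2$ and $\tau_m$. Is it equal to $\frac{1+\tau_m}2$?

{\bf 2.} The number $\sigma_m$ in Theorem \ref{thm51} comes from a compactness argument. What is its least possible value?

\end{document}
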